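# IDENTIFIABILITY OF THE DINA MODEL FROM SUM-SCORES

Claude

*Autonomous unpublished manuscript*

Cluster analysis for cognitive diagnosis replaces a subject's $J$ item responses by $K$ sum-scores, one for each attribute. We ask whether the population distribution of these scores still determines the DINA model on a test of fixed length. The Q-matrix is known and has no zero rows, every attribute pattern has positive probability, and $0<g_j<1-s_j<1$ for every item. The sum-scores determine all class proportions, and all guessing and slipping parameters up to their order among items with identical Q-matrix rows, if and only if the distinct rows satisfy three conditions. They must include the identity matrix, require each attribute at least three times, and have distinct columns once the identity is removed. These are the conditions of Gu and Xu (2019) for complete response data, applied to the distinct rows. Thus, when no row is repeated, the model is identifiable from $K$ sums whenever it is identifiable from all $J$ responses. Consequences for estimation, for labeling latent classes, and for the design of a language examination are given.

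Key words: cognitive diagnosis, DINA model, identifiability, sum-scores.

## 1. Introduction

Diagnostic tests are often summarized by counting, for each skill, the correct answers to the items that require it. Chiu, Douglas, and Li (2009) made this vector of sum-scores, $\boldsymbol W$, the basis of a classification method. They showed that under the DINA model with a complete Q-matrix, different attribute patterns have different expected scores, so that cluster analysis can separate the latent classes on long tests. The theory was later extended to other models and to augmented scores (Chiu & Köhn, 2015, 2016). In this approach the item parameters are set aside, and the clusters must be labeled afterward.

It is natural to ask how much of the model has really been discarded. A sum-score does not show which items were answered correctly, and an item requiring two skills enters two scores at once. On a short test the classes overlap, and their score distributions are not observed separately. Can the guessing parameters, slipping parameters, and labeled class proportions nevertheless be recovered from the population distribution of $\boldsymbol W$?

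The corresponding question for complete response vectors has been settled. Xu and Zhang (2016) gave necessary conditions and sufficient conditions, and Gu and Xu (2019) closed the gap between them. Later work treats generic identifiability (Gu, 2023), polytomous items (Lin & Xu, 2024), and an unknown Q-matrix (Gu & Xu, 2021; Lin & Xu, 2026). All of these results use the joint distribution of the individual item responses. Sum-scores have also been used for diagnosis with the help of a calibrated model (Henson, Templin, & Douglas, 2007), and for binomial mixtures, where all items are interchangeable, identifiability from a total is classical (Teicher, 1961). We know of no result on recovering unequal item parameters of a diagnostic model from its overlapping sum-scores.

This paper gives a necessary and sufficient condition, for positive class proportions and item probabilities strictly between 0 and 1. Apart from the order of parameters among items with identical rows, the DINA model is identifiable from $\boldsymbol W$ exactly when the *distinct* rows of the Q-matrix satisfy the conditions of Gu and Xu. The sufficiency statement holds at every parameter value in this range, with no exceptional set. For a test without repeated rows, it reaches the conclusion of their theorem from much coarser data. The result also shows that items requiring several attributes are indispensable. Six suitable items identify a model with three attributes, whereas no number of single-attribute items does.

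Section 2 describes the model and the conditions, and Section 3 introduces the generating function of the scores. Section 4 proves the theorem and its corollaries. Section 5 applies them to the test designs of Chiu et al. (2009), and Section 6 discusses what remains open.

## 2. The DINA Model and Its Sum-Scores

### 2.1. Item Types and Response Probabilities

Let $\boldsymbol Q=(q_{jk})$ be a known $J\times K$ binary matrix with no zero rows. We identify an attribute pattern $\alpha$, and each row of $\boldsymbol Q$, with a subset of $[K]=\{1,\dots,K\}$. The indicator vector of a set $S$ is $\mathbf 1_S$. The distinct rows of $\boldsymbol Q$ are called *types*, and $n_S$ is the number of items of type $S$. A type is *maximal* if it is contained in no other type.

In the DINA model (Junker & Sijtsma, 2001), a subject has pattern $\alpha$ with probability $p_\alpha$. Given $\alpha$, the responses $Y_1,\dots,Y_J$ are independent. An item $j$ of type $S$ is answered correctly with probability $1-s_j$ if $S\subseteq\alpha$, and with probability $g_j$ otherwise. Throughout, we assume
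$$p_\alpha>0\ \text{ for all }\alpha,\qquad 0<g_j<1-s_j<1\ \text{ for all }j .$$
The sum-score vector has components $W_k=\sum_j q_{jk}Y_j$. If $X_S$ denotes the number of correct answers to items of type $S$, then $\boldsymbol W=\sum_S X_S\mathbf 1_S$.

### 2.2. Identifiability from Sum-Scores

The distribution of $X_S$ given $\alpha$ does not depend on the order of the $g_j$, or of the $s_j$, within type $S$. These orders can therefore never be recovered from $\boldsymbol W$.

**Definition 1.** Two parameter values are *equivalent* if they have the same $\boldsymbol p$ and, for each type, the same multiset of guessing parameters and the same multiset of slipping parameters. The model is *identifiable from* $\boldsymbol W$ if any two parameter values giving the same distribution of $\boldsymbol W$ are equivalent.

When the rows of $\boldsymbol Q$ are distinct, equivalence is equality. Let $\mathcal M$ be the family of types with at least two attributes, and let $\mathcal M_k=\{T\in\mathcal M:k\in T\}$. The conditions of interest are the following.

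- **(C1)** Every singleton $\{k\}$ is a type.
- **(C2)** Every $\mathcal M_k$ has at least two members.
- **(C3)** The families $\mathcal M_1,\dots,\mathcal M_K$ are distinct.

Condition C1 is completeness in the sense of Chiu et al. (2009). Gu and Xu (2019, Theorem 1) proved that the model is identifiable from $\boldsymbol Y$ if and only if $\boldsymbol Q$ contains an identity matrix, each attribute is required by at least three items, and the remaining rows form a matrix with distinct columns. Conditions C1–C3 say exactly this about the matrix that lists each type once.

## 3. Generating Functions for Sum-Scores

### 3.1. Representations

For an item $j$, define the odds $a_j=g_j/(1-g_j)$ and $b_j=(1-s_j)/s_j$, so that $0<a_j<b_j$. For each type $S$, put
$$L_S(y)=\prod_{j\text{ of type }S}(1+a_jy),\qquad H_S(y)=\prod_{j\text{ of type }S}(1+b_jy),\qquad \rho_S=H_S/L_S. \tag{1}$$
If $S$ is not a type, put $L_S=H_S=1$. We write $L_k,H_k$ for $L_{\{k\}},H_{\{k\}}$. With $z^S=\prod_{k\in S}z_k$, the probability generating function of $\boldsymbol W$ is
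$$G(z)=\sum_{\alpha}w_\alpha\prod_{S\subseteq\alpha}H_S(z^S)\prod_{S\not\subseteq\alpha}L_S(z^S), \tag{2}$$
where $w_\alpha=p_\alpha P(\boldsymbol Y=\mathbf 0\mid\alpha)$.

**Definition 2.** A *representation* of a polynomial $G$ is an expression (2) in which all $w_\alpha>0$ and, for each type $S$, the polynomials $L_S,H_S$ are formed as in (1) from $n_S\ge1$ pairs $0<a_j<b_j$. It is *reduced* if $L_S$ and $H_S$ have no common root for any $S$.

Let $r_S=-1/\max b_j$ and $t_S=-1/\min a_j$, with extremes taken within type $S$. The following facts are immediate from (1).

- The roots of $L_S$ lie in $[t_S,r_S)$, and the roots of $H_S$ lie in $(t_S,r_S]$.
- On $(r_S,\infty)$, both $\rho_S$ and its derivative are positive. Also, $L_S>0$ on $[r_S,\infty)$.
- On $(-\infty,t_S]$, $H_S$ has sign $(-1)^{n_S}$, and $L_S$ has that sign or is zero.

Evaluating (2) at a root of one factor removes every class containing that factor. This is the generating-function form of the T-matrix transformations of Xu and Zhang (2016) and Gu and Xu (2019); a polynomial approach to product mixtures also appears in Tahmasebi, Motahari, and Maddah-Ali (2018). With complete responses, each item has its own variable. Here only $K$ variables are available, and fixing the arguments of some factors fixes those of others. The proofs must deal with these dependencies.

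### 3.2. Faces

A small group of types can be isolated by passing to a face of the Newton polytope of $G$, a standard device (Gelfand, Kapranov, & Zelevinsky, 1994). Let $V$ be a subspace of $\mathbb R^K$. Choose $\nu$ orthogonal to $V$ but not orthogonal to any type vector $\mathbf 1_S\notin V$. Replace each $z_k$ by $\varepsilon^{\nu_k}z_k$, and let $\varepsilon\downarrow0$.

A factor in (2) with $\mathbf 1_S\in V$ is unchanged, and one with $\nu\cdot\mathbf 1_S>0$ tends to 1. One with $\nu\cdot\mathbf 1_S<0$ is asymptotic to a positive constant times $(\varepsilon^{\nu\cdot\mathbf 1_S}z^S)^{n_S}$. After division by these last monomials, the limit is a polynomial $G_V$ of the form (2), with new positive weights and with only the types in $V$ retained.

Two representations of $G$ with the same degrees $n_S$ therefore give two representations of the same $G_V$. Moreover, if $\mathbf 1_S\in V$ and $G$ vanishes on a hypersurface $z^S=\tau\ne0$, then so does $G_V$.

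The simplest case is a pair of types $S\subsetneq T$. Put $U=T\setminus S$, $x=z^S$, and $u=z^U$. The only nonzero binary vectors in the span of $\mathbf 1_S$ and $\mathbf 1_T$ are those of $S$, $U$, and $T$. Hence
$$\begin{aligned}G_V={}&L_T(xu)\{d_0L_S(x)L_U(u)+d_1H_S(x)L_U(u)+d_2L_S(x)H_U(u)\}\\&+d_3H_S(x)H_U(u)H_T(xu),\end{aligned} \tag{3}$$
with all $d_i>0$. In particular,
$$G_V=L_S(x)L_T(xu)\{d_0L_U(u)+d_2H_U(u)\}\quad\text{if }H_S(x)=0, \tag{4}$$
$$G_V=d_3H_S(x)H_U(u)H_T(xu)\quad\text{if }L_T(xu)=0. \tag{5}$$

## 4. Identifiability Theory

We compare two representations of one polynomial, marking the second with tildes. Conditions C1 and C2 are assumed in all of the lemmas. The first lemma disposes of coincidences between the guessing probability of one item and the success probability of another item of the same type.

**Lemma 1.** *Suppose two representations of $G$ have the same degrees $n_S$. Then for every type $S$, the greatest common divisors of $(L_S,H_S)$ and of $(\tilde L_S,\tilde H_S)$ agree. Cancelling them gives two reduced representations of one polynomial, again with the same degrees.*

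*Proof:* If $b_j=a_{j'}$ within a type, cancelling the common factor replaces the pairs $(a_j,b_j)$ and $(a_{j'},b_{j'})$ by $(a_j,b_{j'})$, where $a_j<b_{j'}$. Repeating this yields a reduced representation. The polynomials $1+cz^S$, $c>0$, are irreducible and pairwise nonproportional. By unique factorization, it suffices to show that none of them, with $S$ a type, divides a polynomial that has a reduced representation.

By C1 and C2, every type belongs to a nested pair $S\subsetneq T$. Let $\tau<0$.

Suppose the polynomial vanishes on $z^S=\tau$, so that (3) vanishes for $x=\tau$. Taking $u=t_T/\tau$ in (5) gives $H_S(\tau)=0$. Then $L_S(\tau)\neq0$, and (4) is nonzero for small $u>0$, a contradiction.

Suppose instead that it vanishes on $z^T=\tau$. Taking $x=r_S$ and $u=\tau/r_S$ in (4) gives $L_T(\tau)=0$. Then $H_T(\tau)\ne0$, and (5) is nonzero for negative $x$ near 0 and $u=\tau/x$, again a contradiction. □

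From now on, we fix two reduced representations of $G$ with the same degrees. The next lemma passes information between nested types.

**Lemma 2.** *Let $S\subsetneq T$ be types. If $H_S$ and $\tilde H_S$ have a common root, then $L_T=\tilde L_T$. If $L_T$ and $\tilde L_T$ have a common root, then $H_S=\tilde H_S$.*

*Proof:* At a common root $x$ of $H_S$ and $\tilde H_S$, the positive zeros of (4) in $u$ are those of $L_T(xu)$, with multiplicity, and are also those of $\tilde L_T(xu)$. At a common root $\tau$ of $L_T$ and $\tilde L_T$, put $u=\tau/x$ in (5). Its negative zeros in $x$ are those of $H_S$, with multiplicity, and are also those of $\tilde H_S$. All of these polynomials have only negative roots and constant term 1, so they are determined by these zeros. □

To use Lemma 2 we need a first common root. We obtain it by comparing the signs of the two representations at a few points.

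**Lemma 3.** *We have $H_k=\tilde H_k$ for every $k$, $L_T=\tilde L_T$ for every $T\in\mathcal M$, and $H_S=\tilde H_S$ for every nonmaximal type $S$.*

*Proof:* By Lemma 2, only the first assertion needs proof. Suppose it fails for some $k$, and write $H,L,\rho,r$ for $H_k,L_k,\rho_{\{k\}},r_{\{k\}}$. By Lemma 2, $H$ and $\tilde H$ have no common root, and neither do $L_T$ and $\tilde L_T$ for any $T\in\mathcal M_k$. By symmetry, assume $r<\tilde r<0$.

*Step 1: Two types.* Let $T\in\mathcal M_k$, and let $\tau$ be any root of $\tilde L_T$. Consider (3) with $S=\{k\}$, along the curve $u=\tau/x$, $x<0$. By (5), the second representation reduces there to
$$\tilde d_3\tilde H(x)\tilde H_U(u)\tilde H_T(\tau). \tag{6}$$
For $r<x<0$, the first representation divided by $H(x)H_U(u)>0$ is
$$L_T(\tau)\left\{\frac{d_0}{\rho(x)\rho_U(u)}+\frac{d_1}{\rho_U(u)}+\frac{d_2}{\rho(x)}\right\}+d_3H_T(\tau). \tag{7}$$
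The expression in braces is positive. Its derivative in $x$ is negative, because $u=\tau/x$ increases with $x$. Since $L_T(\tau)\ne0$, (7) has at most one zero, and such a zero is simple.

By (6), the zero occurs at $\tilde r$. Consequently $L_T(\tau)H_T(\tau)<0$, and $\tilde r$ is the only root of $\tilde H$ in $(r,0)$ and is simple. As $\tilde H(r)\ne0$, we obtain
$$\tilde H<0\ \text{ on }[r,\tilde r). \tag{8}$$
At $x=r$, (4) has the sign of $L_T(\tau)$, while (6) has the sign of $-\tilde H_T(\tau)$. Thus, for every $T\in\mathcal M_k$ and every root $\tau$ of $\tilde L_T$,
$$\operatorname{sign}H_T(\tau)=\operatorname{sign}\tilde H_T(\tau)=-\operatorname{sign}L_T(\tau)\ne0,\qquad t_T<\tau<r_T. \tag{9}$$
The last inequalities hold because $L_TH_T\ge0$ outside $(t_T,r_T)$.

*Step 2: A face with three variables.* By C2, choose two members of $\mathcal M_k$, and remove $k$ from each. If the resulting sets are not nested, call them $A$ and $B$. If they are nested, let $A$ be the smaller and $B$ their difference. In either case, neither of $A,B$ contains the other.

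Let $V$ be spanned by $\mathbf 1_{\{k\}},\mathbf 1_A,\mathbf 1_B$, and put
$$S_1=\{k\}\cup A,\qquad S_2=\{k\}\cup B,\qquad S_3=\{k\}\cup A\cup B .$$
Call $S_i$ *present* if it is a type and its indicator lies in $V$. For $S_3$, this requires $A\cap B=\emptyset$. At least two of the $S_i$ are present, and no other type in $V$ except $\{k\}$ contains $k$. For the rest of this proof, $L_i,H_i$ denote the polynomials of $S_i$ if it is present, and equal 1 otherwise.

Given any negative $x,y_1,y_2$, set $z_k=x$ and choose the other coordinates positive, with $z^A=y_1/x$ and $z^B=y_2/x$. Put $y_3=y_1y_2/x$. Then $z^{S_i}=y_i$ for each present $S_i$, and all types not containing $k$ contribute positive factors. We obtain two rules, valid for either representation, in which a sign may be zero.

- (i) If $H(x)=0$, only classes without $k$ remain, and $G_V$ has the sign of $L(x)L_1(y_1)L_2(y_2)L_3(y_3)$.
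- (ii) If $L_3(y_3)=0$, or if $L_1(y_1)=L_2(y_2)=0$, only classes containing $S_3$ remain, and $G_V$ has the sign of $H(x)H_1(y_1)H_2(y_2)H_3(y_3)$.

*Step 3: $S_3$ is not present.* Then $S_1$ and $S_2$ are present. Let $\tau_i$ be a root of $\tilde L_i$, and take $(x,y_1,y_2)=(r,\tau_1,\tau_2)$. Rule (i) for the first representation gives the nonzero sign of $L_1(\tau_1)L_2(\tau_2)$. Rule (ii) for the second, together with (8) and (9), gives the opposite sign. This is a contradiction.

*Step 4: $S_3$ is present.* We may assume that $S_2$ is also present. Put $t=t_{S_3}$ and $\sigma=(-1)^{n_{S_3}}$. By (9), all roots of $\tilde L_3$, and hence of $\tilde H_3$, exceed $t$. Therefore both $H_3$ and $\tilde H_3$ have sign $\sigma$ on $(-\infty,t]$.

First take $x=\tilde r$, $y_2=r_{S_2}$, and $y_1=\tau_1:=\tilde r\,t/r_{S_2}$, so that $y_3=t$. Rule (ii) for the first representation gives $G_V=0$. Rule (i) for the second then gives
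$$\tilde L(\tilde r)\tilde L_1(\tau_1)\tilde L_2(r_{S_2})\tilde L_3(t)=0 .$$
The first factor is positive, and the last two are nonzero by (9). Hence $S_1$ is present and $\tau_1$ is a root of $\tilde L_1$.

Next let $\tau_2$ be a root of $\tilde L_2$, and put $x^*=\tau_1\tau_2/t=\tilde r\,\tau_2/r_{S_2}$. By (9), $x^*<\tilde r$. At $(x^*,\tau_1,\tau_2)$ we have $y_3=t$, so rule (ii) applies to both representations. With (9), it shows that $H(x^*)$ and $\tilde H(x^*)$ have the same sign. Their signs are opposite on $(r,\tilde r)$, so $x^*\le r$.

Finally take $(r,\tau_1,\tau_2)$, for which $y_3=tx^*/r\le t$. By rule (i) for the first representation, $G_V$ is zero or has the sign of $\sigma L_1(\tau_1)L_2(\tau_2)$. By rule (ii) for the second, together with (8) and (9), it has strictly the opposite sign. This contradiction completes the proof. □

The guessing parameters of single-attribute items and the slipping parameters of maximal types remain to be determined. For this purpose, define
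$$\xi_k=\frac{L_k(z_k)}{H_k(z_k)},\qquad R_\alpha=\prod_{T\in\mathcal M,\ T\subseteq\alpha}\rho_T(z^T).$$
The function $R_\alpha$ involves only the variables indexed by $\alpha$. The next lemma separates the two groups of unknowns.

**Lemma 4.** *There are constants $\lambda_k\neq0$ and $\mu_k$ with $\xi_k=\lambda_k\tilde\xi_k+\mu_k$. For every $\beta\subseteq[K]$,*
$$v_\beta\tilde R_\beta=\sum_{\alpha\subseteq\beta}w_\alpha\,\mu^{\beta\setminus\alpha}R_\alpha, \tag{10}$$
*where $v_\beta=\tilde w_\beta/\prod_{k\notin\beta}\lambda_k$ and $\mu^D=\prod_{k\in D}\mu_k$.*

*Proof:* Divide both representations by $\prod_kH_k(z_k)\prod_{T\in\mathcal M}L_T(z^T)$, which is common to them by Lemma 3. This gives
$$\sum_\alpha w_\alpha R_\alpha\prod_{k\notin\alpha}\xi_k=\sum_\alpha\tilde w_\alpha\tilde R_\alpha\prod_{k\notin\alpha}\tilde\xi_k. \tag{11}$$
Both $\xi_l$ and $\tilde\xi_l$ have a pole at $r_{\{l\}}$, of the same order $m_l$. No $R_\alpha$ or $\tilde R_\alpha$ has a pole along the hyperplane $z_l=r_{\{l\}}$. Multiplying by $(z_l-r_{\{l\}})^{m_l}$ and letting $z_l\to r_{\{l\}}$ therefore deletes the terms with $l\in\alpha$. In the other terms, it replaces $\xi_l$ or $\tilde\xi_l$ by a nonzero constant.

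Doing this for every $l\ne k$ shows that $w_\emptyset\xi_k+w_{\{k\}}$ is a nonzero multiple of $\tilde w_\emptyset\tilde\xi_k+\tilde w_{\{k\}}$. This proves the first assertion.

Substituting into (11) and expanding gives
$$\sum_\beta\Big(\prod_{k\notin\beta}\lambda_k\tilde\xi_k\Big)\Delta_\beta=0,$$
where $\Delta_\beta$ is the right side of (10) minus the left side. Each $\Delta_\beta$ involves only variables in $\beta$ and has no pole along any of the hyperplanes above. Suppose $\beta$ is minimal with $\Delta_\beta\ne0$. Applying the limiting operation for every $l\notin\beta$ leaves a nonzero multiple of $\Delta_\beta$ equal to zero, which is impossible. □

We also need to know that a product of the $\rho_T$ cannot be expressed through functions of fewer variables.

**Lemma 5.** *If a family $\mathcal F\subseteq\mathcal M$ has union $\beta$, then the Taylor series of $\prod_{T\in\mathcal F}\rho_T(z^T)$ at the origin contains a monomial divisible by $z^\beta$. Consequently, the products $R_\alpha$ belonging to distinct families $\{T\in\mathcal M:T\subseteq\alpha\}$ are linearly independent.*

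*Proof:* We have $\rho_T(0)=1$ and $\rho_T'(0)>0$. Among the products $\prod_T(z^T)^{m_T}$ divisible by $z^\beta$, those of least total degree have every $m_T\in\{0,1\}$. All of these enter the expansion with positive coefficients, so they cannot cancel.

A family $\{T\in\mathcal M:T\subseteq\alpha\}$ is determined by its union. In a nontrivial linear relation, choose a family with nonzero coefficient whose union $\beta$ is maximal. Every other product with nonzero coefficient omits a variable in $\beta$, so none can cancel the monomial just found. □

The final lemma determines the remaining slipping parameters. Its main difficulty is that two different pairs of types may have the same sum, as in
$$\mathbf 1_{\{1,2\}}+\mathbf 1_{\{3,4\}}=\mathbf 1_{\{1,3\}}+\mathbf 1_{\{2,4\}} .$$
Such a relation could allow two types to exchange roots. The inequalities $a_j<b_j$ will exclude this.

**Lemma 6.** *We have $H_T=\tilde H_T$ for every $T\in\mathcal M$.*

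*Proof:* Call $T\in\mathcal M$ *altered* if $H_T\ne\tilde H_T$, and suppose that an altered type exists. By Lemma 3, altered types are maximal.

*Step 1: The form of an alteration.* For an altered $T$, (10) with $\beta=T$ reads
$$\{v_T\tilde\rho_T(z^T)-w_T\rho_T(z^T)\}\prod_{S\in\mathcal M,\ S\subsetneq T}\rho_S(z^S)=\sum_{\alpha\subsetneq T}w_\alpha\mu^{T\setminus\alpha}R_\alpha. \tag{12}$$
At a general point of any hypersurface $z^T=\tau\ne0$, each $\rho_S(z^S)$ with $S\ne T$ is finite and nonzero. The expression in braces is thus a rational function of $z^T$ without poles. It is bounded at infinity, so it is the constant $v_T-w_T$. Hence
$$\tilde H_T=\kappa_TH_T+(1-\kappa_T)L_T,\qquad \kappa_T=w_T/v_T\notin\{0,1\}. \tag{13}$$
In particular, $H_T$ and $\tilde H_T$ have no common root. Since $v_T-w_T\ne0$, Lemma 5 and (12) also show that $T$ is not a union of proper subsets belonging to $\mathcal M$.

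*Step 2: A minimal set of attributes.* A *cover* of $T$ is a subfamily of $\mathcal M\setminus\{T\}$ whose union contains $T$. Covers exist by C2. Let $\beta$ be minimal, under inclusion, among the unions of covers of altered types. For the rest of the proof, consider only types in $\mathcal M$ that are contained in $\beta$. Then
$$\text{every cover of an altered type has union }\beta. \tag{14}$$
By Step 1, $\beta$ is not itself an altered type.

Suppose $T_1,\dots,T_m$ have union $\beta$, and each $T_i$ has an element $k_i$ lying in no other $T_j$. Let $Z$ be the set of points with nonzero complex coordinates satisfying $z^{T_i}=t_{T_i}$ for all $i$. Solving for the $z_{k_i}$ parametrizes $Z$ by the other coordinates. On $Z$, the monomial $z^S$ is a constant times a Laurent monomial with exponent vector
$$\bar S=\mathbf 1_S-\sum_{i:\,k_i\in S}\mathbf 1_{T_i}.$$
It is constant exactly when $S$ is a disjoint union of some of the $T_i$.

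Multiply (10) by $\prod_SL_S(z^S)$. Each term with $\alpha\subsetneq\beta$ then contains some factor $L_{T_i}(z^{T_i})$, so it vanishes on $Z$. Therefore
$$v_\beta\prod_S\tilde H_S(z^S)=w_\beta\prod_SH_S(z^S)\quad\text{on }Z. \tag{15}$$

*Step 3: Every altered type has a partner.* Call a cover $T_1,\dots,T_m$ of an altered $T$ *tight* if $m$ is as small as possible and each $T_i$ is maximal among the types under consideration other than $T$. Enlarging the members of a smallest cover gives a tight one. Let $\gamma_S$ be the geometric mean of the absolute values of the roots of $L_S$, so that $\gamma_S\le|t_S|$.

We claim that for every tight cover there is an altered $T'\notin\{T,T_1,\dots,T_m\}$ such that
$$\mathbf 1_T+\mathbf 1_{T'}=\sum_i\mathbf 1_{T_i},\qquad |\tau|<\gamma_T\gamma_{T'},\qquad\text{where }\tau=\prod_it_{T_i}. \tag{16}$$

Since $m$ is minimal, each $T_i$ has an element $k_i\in T$ in no other $T_j$, and (15) applies. Only the $T_i$ give constant monomials on $Z$. Indeed, $T$ is not a union of some of them by Step 1, and any other type that was a union of several of them would give a smaller cover. The constant factors in (15) are nonzero because both representations are reduced. The unaltered factors may therefore be cancelled.

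The Laurent polynomials on $Z$ have unique factorization. If $\bar S$ is a nonzero multiple of a primitive integer vector $\chi$, the irreducible factors of $H_S(z^S)$ and $\tilde H_S(z^S)$ have the form $z^\chi-c$, with $c\ne0$. Types with nonproportional $\bar S$ thus have no factor in common. It follows that (15) holds, up to a constant times a monomial, for the product over just those altered types with $\bar S$ a nonzero multiple of $\bar T$.

Since $H_T$ and $\tilde H_T$ have no common root, this group contains some $T'\ne T$. For any such $T'$, which is necessarily different from the $T_i$,
$$\mathbf 1_{T'}=c_0\mathbf 1_T+\sum_{i=1}^mc_i\mathbf 1_{T_i},\qquad c_0\ne0. \tag{17}$$
Coordinate $k_i$ shows that $c_0+c_i\in\{0,1\}$. The $T_i$ cover $T'$, and by (14) no proper subfamily does. Hence each $T_i$ has an element $l_i\in T'$ lying in no other $T_j$.

Suppose that every $l_i$ belongs to $T$. Then $c_i=c:=1-c_0$ for all $i\geq1$, and $c\ne0$ because $T'\ne T$. A coordinate in $\beta\setminus T$ shows that $c>0$. The right side of (17) is then at least 1 throughout $T$, so $T\subsetneq T'$. This contradicts the maximality of $T$.

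Thus some $l_i\notin T$. For that $i$ we have $c_i=1$, which forces $c_0=-1$. All of $c_1,\dots,c_m$ then belong to $\{1,2\}$. A value $c_i=2$ would give $T_i\subsetneq T'$, contrary to tightness. This proves the first part of (16), and shows that $T'$ is unique.

On $Z$, the variable $y=z^T$ takes every nonzero complex value, and $z^{T'}=\tau/y$. We conclude that
$$H_T(y)H_{T'}(\tau/y)\quad\text{and}\quad\tilde H_T(y)\tilde H_{T'}(\tau/y)$$
have the same nonzero roots, with multiplicity. By (13), the roots of $H_T(y)$ must occur in $\tilde H_{T'}(\tau/y)$, and those of $H_{T'}(\tau/y)$ must occur in $\tilde H_T(y)$. So $n_T=n_{T'}=n$, and $y\mapsto\tau/y$ maps the roots of $H_T$ onto those of $\tilde H_{T'}$. Multiplying these roots gives
$$|\tau|^n=\prod_{j\text{ in }T}b_j^{-1}\prod_{j\text{ in }T'}\tilde b_j^{-1}<\prod_{j\text{ in }T}a_j^{-1}\prod_{j\text{ in }T'}\tilde a_j^{-1}=(\gamma_T\gamma_{T'})^n,$$
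where the products run over the pairs of the indicated type, and we used $\tilde L_{T'}=L_{T'}$. This proves (16).

*Step 4: There are exactly two altered types in $\beta$.* Fix $T$, a tight cover, and the resulting $T'$ and $\tau$. By (16), $T\cup T'=\beta$.

Suppose $S$ is a third altered type. Since altered types are maximal, $\{T,T'\}$ is a tight cover of $S$. Step 3 gives an altered $S'$ with $\mathbf 1_S+\mathbf 1_{S'}=\mathbf 1_T+\mathbf 1_{T'}$. Then $\{S,S'\}$ is a tight cover of $T$, with partner $T'$. Applying (16) to these two covers yields
$$|t_Tt_{T'}|<\gamma_S\gamma_{S'}\le|t_St_{S'}|<\gamma_T\gamma_{T'}\le|t_Tt_{T'}|,$$
which is impossible.

*Step 5: Two altered types are also impossible.* Apply (15) to the family $\{T,T'\}$. Neither type contains the other, and their union is not a type, so only their own monomials are constant. Cancelling the other factors and using (13) gives
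$$v_\beta\kappa_T\kappa_{T'}=w_\beta .$$
Now return to (15) for the tight cover of $T$. After cancellation, it becomes
$$\{\rho_T(y)+\delta\}\{\rho_{T'}(\tau/y)+\delta'\}=\rho_T(y)\rho_{T'}(\tau/y),$$
where $\delta=(1-\kappa_T)/\kappa_T$ and $\delta'=(1-\kappa_{T'})/\kappa_{T'}$ are nonzero. Therefore
$$\delta'\rho_T(y)+\delta\rho_{T'}(\tau/y)+\delta\delta'=0 .$$
The poles of the first two terms must coincide, with multiplicity. Thus $y\mapsto\tau/y$ maps the roots of $L_T$ onto those of $L_{T'}$, and $|\tau|=\gamma_T\gamma_{T'}$. This contradicts (16). □

We can now prove the main result. Condition C3 enters only at the last step, through an ordering of the columns similar to that used by Gu and Xu (2019). The constructions for necessity adapt those of Xu and Zhang (2016) and Gu and Xu (2019) to groups of items.

**Theorem 1.** *Let $\boldsymbol Q$ be known and have no zero rows, and let the parameters range over $p_\alpha>0$ and $0<g_j<1-s_j<1$. The DINA model is identifiable from $\boldsymbol W$, in the sense of Definition 1, if and only if C1–C3 hold. If one of the conditions fails, there are inequivalent parameter values that give the same joint distribution even to the type scores $(X_S)$.*

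*Proof:* Assume C1–C3, and suppose two parameter values give the same $G$. Pass to reduced representations by Lemma 1. Lemmas 3 and 6 give $\tilde R_\alpha=R_\alpha$ for every $\alpha$.

Let $E=\{k:\mu_k\ne0\}$. If $E$ is nonempty, choose $k\in E$ with $\mathcal M_k$ minimal under inclusion. Equation (10) with $\beta=[K]$ is
$$v_{[K]}R_{[K]}=\sum_{D\subseteq E}w_{[K]\setminus D}\,\mu^DR_{[K]\setminus D}.$$
The product $R_{[K]\setminus D}$ belongs to the family $\mathcal M\setminus\bigcup_{l\in D}\mathcal M_l$. By C2, C3, and the choice of $k$, the family $\mathcal M\setminus\mathcal M_k$ differs from $\mathcal M$ and occurs only for $D=\{k\}$. Lemma 5 then gives $w_{[K]\setminus\{k\}}\mu_k=0$, a contradiction.

Thus all $\mu_k=0$. Since $\xi_k$ and $\tilde\xi_k$ equal 1 at the origin, all $\lambda_k=1$. Hence $L_k=\tilde L_k$, and (10) gives $w_\beta=\tilde w_\beta$ for every $\beta$. Restoring the common divisors shows that the original polynomials $L_S,H_S$ agree. Their roots determine the multisets of guessing and slipping parameters. Finally, $p_\alpha$ is the value of the $\alpha$th term of (2) at $z=(1,\dots,1)$. This proves sufficiency.

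For necessity, take $\boldsymbol p$ uniform, with distinct guessing parameters and distinct slipping parameters. Let
$$F_S^0=L_S/L_S(1),\qquad F_S^1=H_S/H_S(1)$$
be the two conditional generating functions of $X_S$, with a separate variable for each type. Their roots are simple and negative. Any sufficiently close real polynomial of the same degree, with value 1 at 1, therefore arises from nearby admissible item parameters.

If C1 fails at $k$, the classes $\emptyset$ and $\{k\}$ have the same response distribution, and probability can be moved from one to the other. Assume therefore that C1 holds. For small $\varepsilon>0$, define $\tilde F_k^0\ne F_k^0$ by
$$F_k^0=(1-\varepsilon)\tilde F_k^0+\varepsilon F_k^1. \tag{18}$$

If C2 fails at $k$, let $T$ be the only member of $\mathcal M_k$. If there is none, set $F_T^0=F_T^1=1$ below. Put
$$\tilde F_T^0=F_T^0,\qquad \tilde F_T^1=(F_T^1+\varepsilon F_T^0)/(1+\varepsilon).$$
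For each $\alpha\not\ni k$, the classes $\alpha$ and $\alpha\cup\{k\}$ share all factors except possibly those of $\{k\}$ and $T$. For either $\eta\in\{0,1\}$,
$$F_k^0F_T^0+F_k^1F_T^\eta=(1-\varepsilon)\tilde F_k^0\tilde F_T^0+(1+\varepsilon)F_k^1\tilde F_T^\eta .$$
Multiplying the two class proportions by $1-\varepsilon$ and $1+\varepsilon$ thus preserves the distribution of $(X_S)$.

If C3 fails, let $\mathcal M_k=\mathcal M_l$ with $k\ne l$. Define $\tilde F_l^0$ as in (18), with $\varepsilon$ replaced by $\varepsilon'=-\varepsilon/(1+\varepsilon)$. For each $\alpha$ containing neither attribute, the classes $\alpha$, $\alpha\cup\{k\}$, and $\alpha\cup\{l\}$ share all factors other than those of $\{k\}$ and $\{l\}$. Because $(1+\varepsilon)(1+\varepsilon')=1$,
$$\begin{aligned}F_k^0F_l^0+F_k^1F_l^0+F_k^0F_l^1={}&(1-\varepsilon)(1-\varepsilon')\tilde F_k^0\tilde F_l^0+(1+\varepsilon)(1-\varepsilon')F_k^1\tilde F_l^0\\&+(1-\varepsilon)(1+\varepsilon')\tilde F_k^0F_l^1 .\end{aligned}$$
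The three coefficients are positive and sum to 3. Multiplying the three class proportions by them again preserves the distribution of $(X_S)$. □

When the rows are distinct, the type scores are the item responses. The two assertions of the theorem then give the first part of the following corollary.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\boldsymbol Q$ has distinct rows, the DINA model is identifiable from $\boldsymbol W$ if and only if it is identifiable from $\boldsymbol Y$. For arbitrary $\boldsymbol Q$, C1–C3 are necessary and sufficient for identifiability, up to equivalence, from any function of $(X_S)$ that determines $\boldsymbol W$.*

The second part covers the expanded statistic of Chiu et al. (2009, Section 6), which adjoins sums over single-attribute items. Both the theorem and the corollary also hold for the DINO model, by its duality with the DINA model (Chen, Liu, Xu, & Ying, 2015). Complementing responses and attributes exchanges the two models and replaces $W_k$ by $\sum_jq_{jk}-W_k$.

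The theorem also gives a way to attach attribute labels to scores without letting the test length grow.

**Corollary 2.** *Assume C1–C3, and fix $J$ and $\varepsilon>0$. Suppose the true parameter $\theta$ lies in the set on which all $p_\alpha$, $g_j$, $s_j$, and $1-s_j-g_j$ are at least $\varepsilon$. Given $N$ independent score vectors, let $\hat\theta$ maximize $\prod_iP_{\theta'}(\boldsymbol W=\boldsymbol W_i)$ over $\theta'$ in this set. Almost surely as $N\to\infty$, the estimated class proportions and the sorted guessing and slipping parameters of each type converge to their true values. For a new subject, the error probability of the rule maximizing $P_{\hat\theta}(\alpha\mid\boldsymbol W)$ converges to the least error probability of any rule based on $\boldsymbol W$.*

*Proof:* The vector $\boldsymbol W$ has a fixed finite support, and its log probabilities are continuous on the compact parameter set. The average log likelihood therefore converges uniformly to its expectation, almost surely. By the information inequality, every limit point of $\hat\theta$ gives the true distribution of $\boldsymbol W$. By Theorem 1, it is equivalent to $\theta$.

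The class proportions, the sorted item parameters, and the joint probabilities $P_\theta(\alpha,\boldsymbol w)$ are continuous and invariant under equivalence, so their estimates converge. The excess classification error is at most $\sum_{\alpha,\boldsymbol w}|P_{\hat\theta}(\alpha,\boldsymbol w)-P_\theta(\alpha,\boldsymbol w)|$, which tends to zero. □

## 5. Application to Test Designs

The conditions depend on which rows occur in $\boldsymbol Q$, and not on how often they occur. They fail whenever $K\le2$, and whenever every item requires just one attribute. Repeating existing rows cannot repair such a design. For $K=3$, the six types
$$\{1\},\ \{2\},\ \{3\},\ \{1,2\},\ \{1,3\},\ \{2,3\} \tag{19}$$
satisfy all three conditions, so one item of each type is enough.

The simulation designs in Table 2 of Chiu et al. (2009) contain every nonempty subset of the attributes, for $K=3$ and $K=4$. Both satisfy C1–C3. The score distributions that were clustered in that study thus determine the generating DINA model up to equivalence, already at $J=20$.

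Their Table 7 gives the Q-matrix for the grammar section of the Examination for the Certificate of Proficiency in English. After its two zero rows are removed, the 28 items have the types shown in Table 1.

TABLE 1.
Item types for the morphosyntactic (Mor), cohesive (Coh), and lexical (Lex) attributes.

| Type | Mor | Coh | Lex | Mor, Coh | Mor, Lex | Coh, Lex |
|---|---|---|---|---|---|---|
| Number of items | 5 | 4 | 10 | 1 | 7 | 1 |

These are exactly the types in (19). The three scores range up to 13, 6, and 18, so $\boldsymbol W$ takes at most $14\times7\times19=1862$ values, compared with $2^{28}$ response patterns. By Theorem 1, its distribution determines all 63 free parameters of a DINA model for this test, up to order within types.

This property rests on two particular items, G1 and G19, each the only item of its type. Deleting either one violates C2, although the remaining Q-matrix still satisfies the conditions of Gu and Xu for complete responses. The example concerns the design only. For the observed responses, Chiu et al. preferred the Reduced RUM to the DINA model.

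## 6. Discussion

The sum-score vector was introduced for cognitive diagnosis as a way to classify subjects without fitting a latent class model. We have shown that for designs satisfying C1–C3, its distribution retains the entire DINA model, apart from the order of parameters within types. The overlap among the scores is what makes this possible. An item requiring several attributes ties their scores together, and enough different ties determine the parameters of every type. For test construction, this suggests including varied combinations of attributes when only subscores are to be stored or reported.

Identifiability does not imply equal precision. The vector $\boldsymbol W$ is not in general a sufficient statistic, and estimates based on it may require much larger samples than estimates based on item responses. We have not studied this loss or reported numerical experiments. Corollary 2 compares the fitted classifier only with other rules based on $\boldsymbol W$.

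Several questions remain. Necessity was proved by exhibiting particular parameter values, so some designs that violate C2 or C3 may still be generically identifiable, as happens with complete responses (Gu, 2023). Attribute hierarchies, under which some $p_\alpha$ vanish, are outside our assumptions. The proof also uses the fact that each item has only two success probabilities. Whether the Reduced RUM or the general diagnostic model can be identified from sum-scores is open.

## References

Chen, Y., Liu, J., Xu, G., & Ying, Z. (2015). Statistical analysis of Q-matrix based diagnostic classification models. *Journal of the American Statistical Association*, *110*, 850–866.

Chiu, C.-Y., Douglas, J.A., & Li, X. (2009). Cluster analysis for cognitive diagnosis: Theory and applications. *Psychometrika*, *74*, 633–665.

Chiu, C.-Y., & Köhn, H.-F. (2015). Consistency of cluster analysis for cognitive diagnosis: The DINO model and the DINA model revisited. *Applied Psychological Measurement*, *39*, 465–479.

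Chiu, C.-Y., & Köhn, H.-F. (2016). Consistency of cluster analysis for cognitive diagnosis: The reduced reparameterized unified model and the general diagnostic model. *Psychometrika*, *81*, 585–610.

Gelfand, I.M., Kapranov, M.M., & Zelevinsky, A.V. (1994). *Discriminants, resultants, and multidimensional determinants*. Boston: Birkhäuser.

Gu, Y. (2023). Generic identifiability of the DINA model and blessing of latent dependence. *Psychometrika*, *88*, 117–131.

Gu, Y., & Xu, G. (2019). The sufficient and necessary condition for the identifiability and estimability of the DINA model. *Psychometrika*, *84*, 468–483.

Gu, Y., & Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, *31*, 449–472.

Henson, R., Templin, J., & Douglas, J. (2007). Using efficient model based sum-scores for conducting skills diagnoses. *Journal of Educational Measurement*, *44*, 361–376.

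Junker, B.W., & Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, *25*, 258–272.

Lin, M., & Xu, G. (2024). Sufficient and necessary conditions for the identifiability of DINA models with polytomous responses. *Psychometrika*, *89*, 717–740.

Lin, M., & Xu, G. (2026). *Characterizing identifiability in Boolean factor models*. arXiv:2610.02682.

Tahmasebi, B., Motahari, S.A., & Maddah-Ali, M.A. (2018). *On the identifiability of finite mixtures of finite product measures*. arXiv:1807.05444.

Teicher, H. (1961). Identifiability of mixtures. *Annals of Mathematical Statistics*, *32*, 244–248.

Xu, G., & Zhang, S. (2016). Identifiability of diagnostic classification models. *Psychometrika*, *81*, 625–649.
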